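\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}

\title{Resilient Consensus of Second-Order Agent Networks:\\
Exact Graph Conditions for DP-MSR at Each Rate of Delay Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampled-data double-integrator agents that run the asynchronous
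DP-MSR algorithm over a fixed digraph, with at most $f\geq1$ malicious agents in
total or in each neighborhood. The damping gain $\alpha$ and the sampling period
$T$ are assumed to satisfy $2\leq\alpha+T/2\leq2/T$. We prove that resilient
consensus is reached under all bounded delays that vary by at most $\nu$ per step
on average if and only if $\nu$ is below a critical rate of the graph. This rate
is defined by a linear relaxation of graph robustness. For the complete graph on
$n$ nodes with at most $f$ malicious agents in total, the condition is
$n>(2+\min\{\nu,1\})f$. If the variation is unrestricted, then
$(f+1)$-strict robustness is necessary and sufficient for each delay bound of at
least one step. For constant delays and at most $f$ malicious agents in total,
the synchronous condition of $(f+1,f+1)$-robustness is sufficient in general
exactly when $f\leq2$. Our range of $\alpha$ and $T$ is larger than the one
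originally assumed, and it is the largest that works for all strictly robust
graphs, admissible weights, and bounded delays.
\end{abstract}

\section{Introduction}

Teams of vehicles and robots coordinate through measurements of one another, and
so one compromised member may disturb the whole team. In the resilient consensus
problem, the normal agents must agree on a safe value although up to $f$
unidentified agents behave arbitrarily. A standard remedy is the family of mean
subsequence reduced (MSR) algorithms, in which an agent discards the most extreme
values of its neighbors and averages the rest.

For synchronous networks, the required topology is well understood. A
\emph{malicious} agent shows the same value to all of its neighbors. Against $f$
such agents, $(f+1,f+1)$-robustness of the graph is necessary and sufficient
\cite{LZKS}. A \emph{Byzantine} agent may show different values to different
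neighbors. The exact condition is then the stronger one found in \cite{VTL},
called $(f+1)$-strict robustness in \cite{YI24a}. On complete graphs with $n$
nodes, the two conditions read $n>2f$ and $n>3f$.

Dibaji and Ishii \cite{DI} studied malicious agents in second-order networks with
asynchronous updates and bounded delays, using the double-integrator
position-based MSR (DP-MSR) algorithm. Their main result, Theorem~4.2 there,
states that $(f+1,f+1)$-robustness is necessary and $(2f+1)$-robustness is
sufficient. It assumes that the damping gain $\alpha$ and the sampling period $T$
satisfy
\begin{equation}\label{eq:oldgain}
 T+\frac1T\leq\alpha+\frac T2\leq\frac2T.
\end{equation}
They left open the gap between the two graph conditions, and they named the
restriction \eqref{eq:oldgain} as a subject for further study. They also gave an
example in which oscillating malicious agents use the delays to appear at two
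places.

For first-order agents, Yuan and Ishii \cite[Corollary~14 and Table~1]{YI24a}
later weakened the sufficient condition to $(f+1)$-strict robustness, and they
noted that their approach extends to second-order dynamics. In \cite{YI25}, they
treat quantized agents with delays and observe that delays give malicious agents
nearly the power of Byzantine ones. Exact conditions for a leader-follower problem
with second-order agents appear in \cite{YI24b}. The delay models in
\cite{DI,YI24a,YI25} restrict only the size of the delays. Hence these works ask
for the same connectivity whether the delays are constant or change at every step.

In this paper, we show that the connectivity needed is governed by the average
rate $\nu$ at which the delays vary, and we determine it for every $\nu$. The
algorithm is that of \cite{DI}, unchanged. Throughout, the graph is fixed,
$f\geq1$, and the bound $f$ applies either to the whole network ($f$-total) or to
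each neighborhood ($f$-local). In place of \eqref{eq:oldgain}, we assume only
\begin{equation}\label{eq:gain}
 2\leq\alpha+\frac T2\leq\frac2T.
\end{equation}

There are three contributions.
(i)~We define a critical rate $\nu^\star$ of the graph and prove that resilient
consensus holds for all bounded delays of variation rate $\nu$ if and only if
$\nu<\nu^\star$ (Theorem~\ref{thm:main}). For unrestricted variation, this closes
the gap in \cite{DI} for each positive delay bound. For $\nu<1$, it gives consensus
on graphs that are not strictly robust, and thus goes beyond the condition of
\cite{YI24a}. For example, under the $f$-total model, a complete graph needs
exactly $n>(2+\nu)f$ in this range.
(ii)~Under the $f$-total model with constant delays, we show that
$(f+1,f+1)$-robustness remains the exact condition for $f\leq2$, but is
insufficient for every $f\geq3$.
(iii)~We show that \eqref{eq:gain} cannot be relaxed if all strictly robust
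graphs, admissible weights, and bounded delays are to be covered.

Thresholds between $2f$ and $3f$ also arise in hybrid fault models, where only
some of the faulty nodes can send inconsistent values \cite{KA,KNV}. Here no agent
has that ability, and the intermediate conditions come from timing alone. Our
proofs borrow the shrinking-set argument of \cite{LZKS,DI}, the oscillating
adversary of \cite{DI}, a change of variables of the type used in \cite{LJ}, and
the wrap-around rule of scheduling theory \cite{McN}. The new steps are to average
the adversary's behavior over time, which gives a linear program, and to turn
rational solutions of this program back into attacks.

Section~\ref{sec:setup} describes the model and defines the critical rate.
Section~\ref{sec:main} contains the main theorem and its consequences. Two
examples are worked out in Section~\ref{sec:example}, and
Section~\ref{sec:conclusion} gives closing remarks.

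\section{Problem Setup}\label{sec:setup}

\subsection{Graph Theory Notions}

Let $\cG=(\cV,\mathcal E)$ be a digraph on $n\geq2$ nodes without self-loops, and
let $\cN_i=\{j:(j,i)\in\mathcal E\}$ be the set of neighbors of node $i$. The edge
weights are \emph{admissible} if $a_{ij}\in[\gamma,1)$ for $j\in\cN_i$ and
$\sum_{j\in\cN_i}a_{ij}\leq1$, where $\gamma\in(0,1)$ is a constant. We always
assume this.

Fix an integer $f\geq1$. A proper subset $\cM$ of $\cV$ is a \emph{fault set} of
the $f$-total model if $\abs{\cM}\leq f$. It is a fault set of the $f$-local model
if $\abs{\cN_i\cap\cM}\leq f$ for all $i\notin\cM$. Unless a model is named, each
statement below applies to either one.

\begin{definition}[\cite{LZKS,YI24a}]
The graph is \emph{$(f+1,f+1)$-robust} if there are no disjoint sets
$\cW_1,\cW_2\subset\cV$ with the following two properties, where a node of
$\cW_\ell$ is called \emph{closed} if it has at most $f$ neighbors outside
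$\cW_\ell$: each set contains a closed node, and at most $f$ nodes of
$\cW_1\cup\cW_2$ are not closed.

The graph is \emph{$(f+1)$-strictly robust} if, for every fault set $\cM$ and all
nonempty disjoint $\cV_1,\cV_2\subset\cV\setminus\cM$, some node of some
$\cV_\ell$ has at least $f+1$ neighbors outside $\cV_\ell\cup\cM$.
\end{definition}

We connect these two notions by letting a faulty node count fractionally.

\begin{definition}\label{def:split}
Let $\theta\in[0,1]$. A \emph{$\theta$-split} consists of a fault set $\cM$,
nonempty disjoint sets $\cV_1,\cV_2\subset\cV\setminus\cM$, and numbers
$q_1(m),q_2(m)\geq0$ with $q_1(m)+q_2(m)=\theta$ for $m\in\cM$, such that
\begin{equation}\label{eq:split}
 b_i+\sum_{m\in\cN_i\cap\cM}q_\ell(m)\leq f,\qquad i\in\cV_\ell,\quad\ell=1,2,
\end{equation}
where $b_i=\abs{\cN_i\setminus(\cV_\ell\cup\cM)}$. The \emph{critical rate} of
$\cG$ is
\[
 \nu^\star=\inf\{1-\theta:\ \cG\text{ has a $\theta$-split}\},
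\]
with $\nu^\star=\infty$ if there is no split.
\end{definition}

The number $q_\ell(m)$ will be the fraction of time during which the agents of
$\cV_\ell$ see $m$ away from their own position. For fixed $\cM,\cV_1,\cV_2$, the
feasible pairs $(\theta,q)$ form a bounded rational polyhedron. Hence a finite
$\nu^\star$ is rational and is attained by a split with rational $q$. Note also
that \eqref{eq:split} is preserved when any $q_\ell(m)$ is decreased.

\begin{lemma}\label{lem:graph}
The following statements hold.
\begin{enumerate}
\item[(i)] $\nu^\star=\infty$ if and only if $\cG$ has no $0$-split, that is, if
and only if $\cG$ is $(f+1)$-strictly robust.
\item[(ii)] Under the $f$-total model, $\cG$ is $(f+1,f+1)$-robust if and only if
it has no $1$-split with all $q_\ell(m)\in\{0,1\}$.
\item[(iii)] Under the $f$-total model, the complete graph has a $\theta$-split if
and only if $n\leq(3-\theta)f$.
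\end{enumerate}
\end{lemma}

\begin{proof}
(i) Any split yields a $0$-split by setting $q=0$, and for $\theta=0$ the
condition \eqref{eq:split} is $b_i\leq f$.

(ii) Suppose that $\cW_1,\cW_2$ violate robustness. Let $\cM$ consist of their
nodes that are not closed, and let $\cV_\ell=\cW_\ell\setminus\cM$. Put
$q_\ell(m)=0$ if $m\in\cW_\ell$ and $q_\ell(m)=1$ otherwise. The left side of
\eqref{eq:split} is then $\abs{\cN_i\setminus\cW_\ell}\leq f$, so this is a
$1$-split. Conversely, given such a split, let
$\cW_\ell=\cV_\ell\cup\{m\in\cM:q_\ell(m)=0\}$. These sets are disjoint, all nodes
of $\cV_\ell$ are closed, and at most $\abs{\cM}\leq f$ nodes are not closed.

(iii) Add \eqref{eq:split} for one node $i\in\cV_1$ and one node $i'\in\cV_2$.
Since $b_i+b_{i'}\geq n-\abs{\cM}$, we get $n-(1-\theta)\abs{\cM}\leq2f$, and so
$n\leq(3-\theta)f$. Conversely, if $n\leq2f$, take $\cM=\emptyset$ and partition
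$\cV$ into two nonempty sets of size at most $f$. If $2f<n\leq(3-\theta)f$, take
$\abs{\cM}=\abs{\cV_1}=f$, $\abs{\cV_2}=n-2f$, $q_1\equiv\theta$, and
$q_2\equiv0$.
\end{proof}

\subsection{Second-Order Consensus Protocol}

Let $x_i$ be the position of agent $i$, measured from its offset in the desired
formation, and let $v_i$ be its velocity. With sampling period $T>0$, every agent
obeys
\begin{equation}\label{eq:dyn}
 x_i[k+1]=x_i[k]+Tv_i[k]+\frac{T^2}{2}u_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k].
\end{equation}
The malicious agents form a fault set $\cM$ and choose their inputs freely. By
solving the first equation for $u_i[k]$, they can follow any sequence of
positions. The other agents are normal and apply
\begin{equation}\label{eq:control}
 u_i[k]=\sum_{j\in\cN_i}a_{ij}[k]\bigl(x_j[s_{ij}[k]]-x_i[k]\bigr)-\alpha v_i[k],
 \qquad s_{ij}[k]=k-\tau_{ij}[k].
\end{equation}
Here $\alpha>0$, and the delays $\tau_{ij}[k]$ lie in $\{0,\ldots,\tau\}$. The
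initial data are $v_i[0]$ and $x_i[-\tau],\ldots,x_i[0]$.

Each normal agent $i$ has a set $\cU_i\subset\mathbb Z_+$ of update times, with
$0\in\cU_i$. The asynchronous DP-MSR algorithm of \cite{DI} selects the weights as
follows.
\begin{enumerate}
\item At $k\in\cU_i$, agent $i$ receives the values $x_j[s_{ij}[k]]$, $j\in\cN_i$.
Among those that are at least $x_i[k]$, it discards the $f$ largest, or all of them
if there are fewer than $f$. Among those that are at most $x_i[k]$, it likewise
discards the $f$ smallest. Ties are broken arbitrarily.
\item It sets $a_{ij}[k]=a_{ij}$ for the retained values and $a_{ij}[k]=0$ for the
others.
\item At $k\notin\cU_i$, it keeps its weights and its neighbors' samples, so that
$a_{ij}[k]=a_{ij}[k-1]$ and $s_{ij}[k]=s_{ij}[k-1]$.
\end{enumerate}

We use three immediate properties of this rule. The first two concern update
times, and they also hold with the inequalities between values reversed.
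\begin{enumerate}
\item[(F1)] If $\xi\geq x_i[k]$ and at most $f$ received values exceed $\xi$, then
no retained value exceeds $\xi$.
\item[(F2)] If $\xi<x_i[k]$ and at least $f+1$ received values are at most $\xi$,
then some retained value is at most $\xi$.
\item[(F3)] $\sum_ja_{ij}[k]\leq1-\gamma$ for all $k$. Indeed, since $f\geq1$, an
agent with a neighbor always discards a value.
\end{enumerate}

\subsection{Resilient Consensus}

A \emph{schedule} is a choice of update times and delays consistent with step~3.
For $\nu,\kappa\geq0$, let $\Sigma(\tau,\nu,\kappa)$ be the class of schedules with
delay bound $\tau$ such that, on each edge into a normal agent,
\begin{equation}\label{eq:var}
 \sum_{k=k_0}^{k_0+K-1}\bigl|\tau_{ij}[k+1]-\tau_{ij}[k]\bigr|\leq\nu K+\kappa
 \qquad\text{for all }k_0\geq0,\ K\geq1.
\end{equation}
We call $\nu$ the \emph{variation rate}. The constant $\kappa$ allows for bursts,
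as in models of denial-of-service attacks \cite{DT}. Constant delays correspond to
$\nu=\kappa=0$. At the other extreme, $\Sigma(\tau,\tau,0)$ contains every schedule
with delay bound $\tau$, which is the setting of \cite{DI}. The agents do not need
to know $\tau$, $\nu$, or $\kappa$.

\begin{definition}
The network reaches \emph{resilient consensus} over a class of schedules if the
following hold for every fault set, schedule in the class, initial data, and
malicious input.
\begin{enumerate}
\item Safety: The normal positions stay in a bounded interval $\mathcal S$
determined by the initial data of the normal agents.
\item Agreement: The normal positions converge to a common point of $\mathcal S$,
and the normal velocities converge to zero.
\end{enumerate}
\end{definition}

\section{Networks with Partial Asynchrony and Varying Delays}\label{sec:main}

\subsection{Convex Representation}

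The analysis in \cite{DI} writes each new position as a convex combination of
earlier positions, and this is where \eqref{eq:oldgain} is needed. We use an
auxiliary state instead. Set
\[
 \sigma=\alpha T,\qquad g=(1-\gamma)T^2,\qquad \mu=\frac\sigma2-\frac g4,\qquad
 c=\frac{1-\sigma/2}{\mu},\qquad y_i[k]=x_i[k]+cTv_i[k],
\]
and let
\[
 \beta=\min\Bigl\{\mu,\ 1-\frac\sigma2-\frac g4,\ \mu-cg,\ \frac{\gamma T^2}2\Bigr\}.
\]
Denote by $\overline x[k]$ and $\underline x[k]$ the largest and the smallest of
the numbers $y_i[k]$ and $x_i[t]$ with $i\notin\cM$ and $k-\tau\leq t\leq k$.

\begin{lemma}\label{lem:convex}
Under \eqref{eq:gain}, we have $c>0$ and $0<\beta<1$, and the following hold for
any graph and any schedule with delay bound $\tau$.
\begin{enumerate}
\item[(i)] For a normal agent $i$, both $x_i[k+1]$ and $y_i[k+1]$ are convex
combinations of $x_i[k]$, $y_i[k]$, and the retained values, with every coefficient
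at least $\beta$.
\item[(ii)] The retained values in use at time $k$ lie in
$[\underline x[k],\overline x[k]]$. Moreover, $\overline x[k]$ is nonincreasing and
$\underline x[k]$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{eq:gain} means $2T-T^2/2\leq\sigma\leq2-T^2/2$, and it forces
$T\leq1$. The function $t\mapsto2\sqrt t-t/2$ is strictly increasing on $[0,1]$,
and $0<g<T^2$. Therefore
\[
 2\sqrt g<\sigma+\frac g2<2.
\]
Since $g<2\sqrt g$, this gives $\mu>0$, $c>0$, and $1-\sigma/2-g/4>0$. It also
gives
\[
 \mu-cg=\frac{(\sigma+g/2)^2-4g}{4\mu}>0.
\]
Hence $0<\beta<1$.

(i) Let $g_i=T^2\sum_ja_{ij}[k]$, so that $0\leq g_i\leq g$ by (F3). Substituting
$Tv_i=(y_i-x_i)/c$ into \eqref{eq:dyn} and \eqref{eq:control} yields
\begin{align*}
 x_i[k+1]&=\Bigl(1-\mu-\frac{g_i}2\Bigr)x_i[k]+\mu y_i[k]
   +\frac{T^2}2\sum_ja_{ij}[k]x_j[s_{ij}[k]],\\
 y_i[k+1]&=\Bigl(\sigma-\mu-\bigl(c+\tfrac12\bigr)g_i\Bigr)x_i[k]
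   +(1-\sigma+\mu)y_i[k]
   +\bigl(c+\tfrac12\bigr)T^2\sum_ja_{ij}[k]x_j[s_{ij}[k]].
\end{align*}
The coefficients in each line sum to one. They are at least $\beta$ because
\[
 1-\mu-\frac g2=1-\sigma+\mu=1-\frac\sigma2-\frac g4,\qquad
 \sigma-\mu-\bigl(c+\tfrac12\bigr)g=\mu-cg.
\]

(ii) We may assume that $i$ has a neighbor $j$. Let $k'$ be the last update time of
$i$ up to $k$. Then $k\geq k'\geq s_{ij}[k']=s_{ij}[k]\geq k-\tau$. So $x_i[k']$
and all values received from normal agents at time $k'$ lie in
$[\underline x[k],\overline x[k]]$. At most $f$ received values are malicious, and
thus (F1) places all retained values in this interval. Monotonicity now follows
from (i).
\end{proof}

\subsection{Resilient Consensus Analysis}

A malicious agent can hide one of its positions from a neighbor only if that
neighbor skips the corresponding sample. The next lemma limits how often this
happens.

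\begin{lemma}\label{lem:read}
Take a schedule in $\Sigma(\tau,\nu,\kappa)$, an edge $(j,i)$ with $i$ normal, and
a set $I\subset\mathbb Z_+$ of $K$ consecutive times. Then all but at most
$(\nu K+\kappa+3\tau)/2$ elements of $I$ are of the form $s_{ij}[k]$ with
$k\in\cU_i\cap I$.
\end{lemma}

\begin{proof}
Write $I=\{k_0,\ldots,k_1\}$ and $s=s_{ij}$. Suppose that $t\in I$ differs from
$s[k]$ for all $k\in I$. Since $s[k_0]\leq k_0$, either $t>s[k_1]$, or
$s[k]<t<s[k+1]$ for some $k$ with $k_0\leq k<k_1$. The first case covers at most
$\tau$ elements. The second covers at most
\begin{align*}
 \sum_{k=k_0}^{k_1-1}\max\{0,\tau_{ij}[k]-\tau_{ij}[k+1]\}
 &=\frac12\sum_{k=k_0}^{k_1-1}\bigl|\tau_{ij}[k+1]-\tau_{ij}[k]\bigr|
   +\frac{\tau_{ij}[k_0]-\tau_{ij}[k_1]}2\\
 &\leq\frac{\nu K+\kappa+\tau}2
\end{align*}
elements. Finally, let $t=s[k]$ with $t,k\in I$, and let $k'$ be the last update
time of $i$ up to $k$. Then $t=s[k']\leq k'\leq k$, so $k'\in\cU_i\cap I$.
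\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the $f$-total or the $f$-local malicious model with $f\geq1$. Assume
\eqref{eq:gain}, and let $\nu\geq0$. The network using the asynchronous DP-MSR
algorithm reaches resilient consensus over $\Sigma(\tau,\nu,\kappa)$ for all $\tau$
and $\kappa$ if and only if
\[
 \nu<\nu^\star.
\]
In this case, $\mathcal S=[\underline x[0],\overline x[0]]$ is a safety interval,
and $V[k]=\overline x[k]-\underline x[k]$ satisfies
\begin{equation}\label{eq:rate}
 V[k]\leq\Bigl(1-\frac{\beta^P}2\Bigr)^{\lfloor k/P\rfloor}V[0],\qquad
 \abs{v_i[k]}\leq\frac{V[k]}{cT}\quad(i\notin\cM),
\end{equation}
where $P=n(\tau+K)$ and $K=\tau+1+\lfloor(\kappa+3\tau)/(\nu^\star-\nu)\rfloor$.
The last quotient is read as zero if $\nu^\star=\infty$.
\end{theorem}

\begin{proof}
(Necessity) From any $\theta$-split with rational $\theta$ and $q$, we construct an
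attack whose schedule has variation rate $1-\theta$. If $\nu\geq\nu^\star$, taking
$\theta=1-\nu^\star$ then proves the claim.

Choose a positive integer $Q$ such that all $Qq_\ell(m)$ and $h=Q(1-\theta)/2$ are
integers. Then $Qq_1(m)+Qq_2(m)+2h=Q$. Fix $\xi_1<\xi_2$. The agents of $\cV_\ell$
start at rest, with position $\xi_\ell$ at times $-\tau,\ldots,0$. The other normal
agents start anywhere. Each $m\in\cM$ moves with period $Q$, also at negative
times: it stays at $\xi_2$ for $Qq_1(m)+h$ steps and then at $\xi_1$ for
$Qq_2(m)+h$ steps.

All normal agents update at every step. Only the edges from $\cM$ to
$\cV_1\cup\cV_2$ are delayed. For $m\in\cM$ and $\ell=1,2$, define
$r_{\ell m}:\mathbb Z\to\mathbb Z$ as follows. If $k$ is among the first $h$ steps
of a stay of $m$ at $\xi_{3-\ell}$, let $r_{\ell m}(k)$ be the last time before
that stay. Since $h>0$ in this case, $m$ is at $\xi_\ell$ at that time. For all
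other $k$, let $r_{\ell m}(k)=k$. Then $x_m[r_{\ell m}(k)]\neq\xi_\ell$ precisely
when $k$ lies in an arc of $Qq_\ell(m)$ consecutive residues modulo $Q$.

For $i\in\cV_\ell$ and $m\in\cN_i\cap\cM$, set
\[
 s_{im}[k]=r_{\ell m}(k-\phi_{im}),\qquad\phi_{im}\in\{0,\ldots,Q-1\}.
\]
The constant $\phi_{im}$ rotates the arc of $m$. For each $i$, we choose these
constants so that the arcs are laid end to end around the cycle, as in the
wrap-around rule \cite{McN}; for an empty arc we take $\phi_{im}=0$. By
\eqref{eq:split}, the total length of the arcs is at most $Q(f-b_i)$. Hence each
residue is covered at most $f-b_i$ times.

Suppose that, up to time $k$, all agents of $\cV_1$ and $\cV_2$ have remained at
rest at their initial positions. At time $k$, agent $i\in\cV_\ell$ receives at most
$b_i$ normal values and at most $f-b_i$ malicious values that differ from
$\xi_\ell$. By (F1), it discards all of them, and so $u_i[k]=0$. By induction, the
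two groups never move, and agreement fails.

It remains to check the schedule. In each period, $k-r_{\ell m}(k)$ climbs from $0$
to $h$ once and then returns to $0$. Thus each delay is at most $Q-1+h$ and has
total variation at most $2h$ per period. The schedule therefore belongs to
$\Sigma(Q-1+h,\,1-\theta,\,2h)$.

(Sufficiency) Safety follows from Lemma~\ref{lem:convex}, and the velocity bound
follows from $cTv_i=y_i-x_i$. Since the intervals $[\underline x[k],\overline x[k]]$
are nested, it is enough to prove that, for every $k_0\geq0$,
\begin{equation}\label{eq:contract}
 V[k_0+P]\leq(1-\beta^P/2)V[k_0].
\end{equation}
Let $U=\overline x[k_0]$ and $L=\underline x[k_0]$, where we may assume $U>L$. For
$t\geq0$, put $\epsilon_t=\beta^t(U-L)/2$ and
\[
 \cX_1(t)=\{i\notin\cM:x_i[k_0+t]>U-\epsilon_t\},\qquad
 \cX_2(t)=\{i\notin\cM:x_i[k_0+t]<L+\epsilon_t\}.
\]
These two sets are disjoint. From time $k_0$ on, all terms of the convex
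combinations in Lemma~\ref{lem:convex} lie in $[L,U]$. This gives the following
fact for each normal agent $i$, together with its counterpart for $L$.
\begin{enumerate}
\item[(A)] If $x_i[k_0+t]$ or one of the values retained by $i$ at time $k_0+t$ is
at most $U-\epsilon_t$, then $x_i[k_0+t+1]$ and $y_i[k_0+t+1]$ are at most
$U-\epsilon_{t+1}$.
\end{enumerate}
In particular, $\cX_\ell(t+1)\subseteq\cX_\ell(t)$ for $\ell=1,2$.

We claim that the two sets cannot both remain nonempty and unchanged for $\tau+K$
steps. Suppose to the contrary that $\cX_\ell(t)=\cV_\ell\neq\emptyset$ for
$\ell=1,2$ and $t_0\leq t\leq t_0+\tau+K$. Define $b_i$ as in
Definition~\ref{def:split}, and let
\[
 I=\{k_0+t:\ t_0+\tau\leq t<t_0+\tau+K\}.
\]
Call a value \emph{far from $\cV_1$} if it is at most $(U+L)/2$, and \emph{far from
$\cV_2$} otherwise.

Take $i\in\cV_1$ and $k=k_0+t\in\cU_i\cap I$. A normal neighbor outside $\cV_1$
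supplies a sample from a time $k_0+t'$ with $t_0\leq t'\leq t$. This sample is at
most $U-\epsilon_{t'}\leq U-\epsilon_t$. Any value far from $\cV_1$ is at most
$U-\epsilon_0\leq U-\epsilon_t$ as well. If $f+1$ received values were at most
$U-\epsilon_t$, then (F2) and (A) would give $i\notin\cX_1(t+1)$, contrary to our
assumption. The same reasoning applies to $\cV_2$. Hence, for $i\in\cV_\ell$ and
$k\in\cU_i\cap I$,
\begin{equation}\label{eq:count}
 \bigl|\{m\in\cN_i\cap\cM:\ x_m[s_{im}[k]]\text{ is far from }\cV_\ell\}\bigr|
 \leq f-b_i.
\end{equation}
The delays of an agent grow by one at each step without an update. Since
$K\geq\tau+1$, every normal agent with a neighbor updates during $I$. Thus
$b_i\leq f$ for all $i\in\cV_1\cup\cV_2$, and we have a $0$-split. If
$\nu^\star=\infty$, this is already a contradiction.

If $\nu^\star<\infty$, we average \eqref{eq:count} over time. For $m\in\cM$, let
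$p_\ell(m)$ be the fraction of times $s\in I$ at which $x_m[s]$ is far from
$\cV_\ell$. A malicious agent has only one position at each time, so
$p_1(m)+p_2(m)=1$. Set
\[
 \rho=\frac{\nu K+\kappa+3\tau}{2K},\qquad q_\ell(m)=\max\{0,p_\ell(m)-\rho\}.
\]
Let $i\in\cV_\ell$ and $m\in\cN_i\cap\cM$. By Lemma~\ref{lem:read}, at least
$Kq_\ell(m)$ of the samples counted by $p_\ell(m)$ are received by $i$ at update
times in $I$. Different samples of $m$ are received at different update times.
Summing \eqref{eq:count} over $k\in\cU_i\cap I$, we obtain
\[
 K\sum_{m\in\cN_i\cap\cM}q_\ell(m)\leq\abs{\cU_i\cap I}\,(f-b_i)\leq K(f-b_i).
\]
So \eqref{eq:split} holds, and $q_1(m)+q_2(m)\geq1-2\rho$ for all $m\in\cM$. The
choice of $K$ gives $2\rho<\nu^\star\leq1$. After decreasing some $q_\ell(m)$, we
have a $(1-2\rho)$-split, which contradicts the definition of $\nu^\star$. The
claim is proved.

By the claim, $\abs{\cX_1(t)}+\abs{\cX_2(t)}$ drops by at least one in every
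$\tau+K$ steps while both sets are nonempty. It is at most $n$ initially. Hence one
of the sets, say $\cX_1$, is empty at $t_1=(n-1)(\tau+K)$. By (A), every normal
agent has $x_i[k_0+t],y_i[k_0+t]\leq U-\epsilon_t$ for all $t>t_1$. As
$P-\tau>t_1$, it follows that $\overline x[k_0+P]\leq U-\epsilon_P$. Together with
$\underline x[k_0+P]\geq L$, this is \eqref{eq:contract}.
\end{proof}

\begin{remark}
The attack in the proof delivers samples in order, since $r_{\ell m}$ is
nondecreasing. It can also be carried out with small inputs. By \eqref{eq:dyn},
$v_m[k+1]=-v_m[k]+2(x_m[k+1]-x_m[k])/T$. If $Q$ is doubled, all stays have even
length, and the effects of successive jumps on $(-1)^kv_m[k]$ cancel. With
$v_m[0]=0$, the malicious velocities and inputs are then bounded by constant
multiples of $\xi_2-\xi_1$.
\end{remark}

For the setting of \cite{DI}, where only the size of the delays is restricted, we
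obtain an exact condition for each delay bound separately.

\begin{corollary}\label{cor:all}
Assume $f\geq1$ and \eqref{eq:gain}, and fix any $\tau\geq1$. The network reaches
resilient consensus over all schedules with delay bound $\tau$ if and only if $\cG$
is $(f+1)$-strictly robust.
\end{corollary}

\begin{proof}
If $\cG$ is not strictly robust, it has a $0$-split. The attack above with $Q=2$,
$h=1$, and $\phi_{im}=0$ uses only the delays $0$ and $1$. If $\cG$ is strictly
robust, then $\nu^\star=\infty$, and Theorem~\ref{thm:main} applies to
$\Sigma(\tau,\tau,0)$.
\end{proof}

Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:graph}(iii) gives a closed
form for complete graphs.

\begin{corollary}\label{cor:complete}
Assume the $f$-total model with $f\geq1$ and \eqref{eq:gain}. The complete graph
reaches resilient consensus over $\Sigma(\tau,\nu,\kappa)$ for all $\tau$ and
$\kappa$ if and only if
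\[
 n>\bigl(2+\min\{\nu,1\}\bigr)f.
\]
\end{corollary}

In comparison, $(2f+1)$-robustness requires $n>4f$, and strict robustness requires
$n>3f$.

\subsection{Further Results and Discussions}

We first ask when the synchronous graph condition survives the introduction of
delays. By Lemma~\ref{lem:graph}(ii), this is a question of whether a split can be
rounded to an integral one.

\begin{proposition}\label{prop:round}
Assume the $f$-total model and \eqref{eq:gain}.
\begin{enumerate}
\item[(i)] Let $f=1$ and $\nu<1$, or let $f=2$ and $\nu=0$. Then resilient
consensus is reached over $\Sigma(\tau,\nu,\kappa)$ for all $\tau$ and $\kappa$ if
and only if $\cG$ is $(f+1,f+1)$-robust.
\item[(ii)] For every $f\geq3$, there is an $(f+1,f+1)$-robust graph on which
agreement can fail although all agents update at every step and each delay is
constant and equal to $0$ or $1$.
\end{enumerate}
\end{proposition}

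\begin{proof}
(i) A graph that is not $(f+1,f+1)$-robust has $\nu^\star=0$ by
Lemma~\ref{lem:graph}(ii), which proves necessity. For sufficiency, we show that
$\nu^\star\leq\nu$ implies the existence of an integral $1$-split. This is trivial
for a split with $\cM=\emptyset$.

Let $f=1$, and take a $\theta$-split with $\theta>0$ and $\cM=\{m\}$. Then
$q_\ell(m)>0$ for some $\ell$. By \eqref{eq:split}, each $i\in\cV_\ell$ with
$m\in\cN_i$ has $b_i=0$. So we may reset $q_\ell(m)=1$ and $q_{3-\ell}(m)=0$.

Let $f=2$, and take a $1$-split with $\cM=\{m,m'\}$. Write $p=q_1(m)$ and
$p'=q_1(m')$. Since $q_2=1-q_1$, all constraints are integer upper or lower bounds
on $p$, $p'$, or $p+p'$. Replace $p$ by $\lfloor p\rfloor$ and $p'$ by
$\lfloor p+p'\rfloor-\lfloor p\rfloor$. Each of the three quantities moves by less
than one and becomes an integer, so the bounds are preserved. If $\cM=\{m\}$, it
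suffices to round $p$.

(ii) Take disjoint blocks $\cB_{\ell,r,t}$ of $f-1$ nodes each, for $\ell=1,2$,
$r=1,2,3$, and $t=1,\ldots,3f+1$. Let $\cV_\ell=\bigcup_{r,t}\cB_{\ell,r,t}$. Add a
set $\cM=\{m_1,m_2,m_3\}$ of nodes that have all other nodes as neighbors. The
neighbors of a node in $\cB_{\ell,r,t}$ are the other nodes of $\cV_\ell$, the
nodes of $\cB_{3-\ell,r,t}$, and the two nodes of $\cM\setminus\{m_r\}$. Then
$q\equiv1/2$ gives a $1$-split. The attack with $Q=2$ and $h=0$ has constant delays
in $\{0,1\}$.

To see that this graph is $(f+1,f+1)$-robust, suppose that $\cW_1,\cW_2$ violate
the definition. Each of them has a closed node, and hence contains all but at most
$f$ nodes of $\cV_1$ or of $\cV_2$. Since $\abs{\cV_\ell}>2f$ and the two sets are
disjoint, we may label them so that $\abs{\cV_\ell\setminus\cW_\ell}\leq f$ for
$\ell=1,2$. At most $3f$ nodes lie in
$(\cV_1\setminus\cW_1)\cup(\cV_2\setminus\cW_2)$ or are nonclosed nodes of
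$\cW_1\cup\cW_2$. Therefore, for each $r$, there is a $t$ such that
$\cB_{\ell,r,t}$ consists of closed nodes of $\cW_\ell$ for both $\ell$. A node of
$\cB_{\ell,r,t}$ already has $f-1$ neighbors in
$\cB_{3-\ell,r,t}\subset\cW_{3-\ell}$. As it is closed, $\cW_\ell$ must meet
$\cM\setminus\{m_r\}$. This holds for all $r$, so each of $\cW_1$ and $\cW_2$
contains two of the three nodes of $\cM$, which is impossible.
\end{proof}

Next, we show that the gain condition in Corollary~\ref{cor:all} cannot be
weakened. Outside \eqref{eq:gain}, either the velocities are not damped or an agent
can overshoot its target, and the delays can feed the overshoot back.

\begin{proposition}\label{prop:gain}
Let $f\geq1$, and let $\alpha,T>0$ violate \eqref{eq:gain}. For every sufficiently
large $n$, there are admissible weights on the complete graph, with a suitable
$\gamma$, and a schedule with bounded delays for which agreement fails from some
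initial data, even though no agent is malicious.
\end{proposition}

\begin{proof}
All agents will have the same initial data and update at every step, and all edges
will have the same weight and delay. The agents then share one trajectory $(x,v)$.
If $\sigma=\alpha T\geq2$, use no delay. Then $v[k]=(1-\sigma)^kv[0]$ does not tend
to zero for $v[0]\neq0$.

Now let $\sigma<2$, and consider the following open condition on a number $g_0$:
\begin{equation}\label{eq:bad}
 (\sigma+g_0/2)^2<4g_0\qquad\text{or}\qquad\sigma+g_0/2>2.
\end{equation}
It holds at $g_0=T^2$ by assumption, and at $g_0=2\sigma$ because $\sigma<2$. So we
can fix $g_0$ with $0<g_0<\min\{T^2,2\sigma\}$ that satisfies \eqref{eq:bad} and
$(\sigma+g_0/2)^2\neq4g_0$. The weights $a_{ij}=g_0/(T^2(n-1-f))$ are admissible
for large $n$. At each time, all received values equal one number $w$. If $w\neq x$,
exactly $f$ of them are discarded. Hence, whether or not $w=x$, the vector
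$\zeta=(x,Tv)^{\top}$ obeys
\[
 \zeta[k+1]=A\zeta[k]+(I_2-A)e\,w,\qquad
 A=\begin{bmatrix}1-g_0/2&1-\sigma/2\\-g_0&1-\sigma\end{bmatrix},\quad
 e=\begin{bmatrix}1\\0\end{bmatrix}.
\]
The characteristic polynomial of $A$ is
$\chi(z)=z^2-(2-\sigma-g_0/2)z+1-\sigma+g_0/2$, with discriminant
$(\sigma+g_0/2)^2-4g_0$. We have $\chi(1)=g_0>0$, $\chi(-1)=4-2\sigma>0$, and
$\chi(0)<1$. Thus $A$ is Schur stable.

We claim that $\eta_r=e^{\top}A^re$ is negative for some $r\geq1$. If the
eigenvalues are not real, then $\eta_r=C\abs{\lambda}^r\cos(r\varphi+\psi)$ with
$C>0$ and $0<\varphi<\pi$, and the claim follows. Otherwise they are real and
distinct, and by \eqref{eq:bad} their sum is negative. The smaller one,
$\lambda_1$, is then negative and has $\abs{\lambda_1}>\abs{\lambda_2}$. The
coefficient of $\lambda_1^r$ in $\eta_r$ is
$(A_{11}-\lambda_2)/(\lambda_1-\lambda_2)$. It is nonzero because
$\chi(A_{11})=g_0(1-\sigma/2)\neq0$. So $\eta_r$ eventually alternates in sign. Fix
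$r$ with $\omega=-\eta_r>0$.

Let $Q>r$. For $tQ\leq k<(t+1)Q$, let every edge deliver the sample
$w_t=x[(t-2)Q+r]$. The delays are less than $3Q$. With $\zeta_t=\zeta[tQ]$, we have
\[
 \zeta_{t+1}=A^Q\zeta_t+(I_2-A^Q)e\,w_t,\qquad
 w_{t+2}=e^{\top}A^r\zeta_t+(1+\omega)w_t.
\]
This is a linear recursion for $(\zeta_t,w_t,w_{t+1})\in\mathbb R^4$. Its initial
value is arbitrary, since $w_0$ and $w_1$ are positions at distinct negative times.
As $Q\to\infty$, its matrix tends to the one obtained by replacing $A^Q$ with zero.
The limit has the eigenvalue $z$, with eigenvector $(e/z,1,z)$, whenever
\[
 z^3-(1+\omega)z+\omega=(z-1)(z^2+z-\omega)=0.
\]
One root is $z=-(1+\sqrt{1+4\omega})/2<-1$. By continuity, the recursion has
spectral radius greater than one for large $Q$. It then has an unbounded real
solution, and agreement fails.
\end{proof}

We end with two comments. When the normal agents start at rest, our safety interval
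is the convex hull of their initial position data, as in \cite{DI}. For nonzero
initial velocities, it may be wider than the interval given there. The safety
argument in \cite{DI} does not use the graph condition, so that interval remains
available under \eqref{eq:oldgain}.

Also, the proof of Theorem~\ref{thm:main} applies, with $y_i=x_i$, to first-order
agents that hold their values between updates and, at each update, take a convex
combination of their own and the retained values with coefficients at least
$\beta$. The same graph conditions are therefore exact for such MSR algorithms.

\section{Numerical Examples}\label{sec:example}

\emph{A network at its critical rate.} Take the complete graph on five nodes under
the $2$-total model. It is not $3$-strictly robust, so neither the sufficient
condition of \cite{DI} nor that of \cite{YI24a} holds. By
Lemma~\ref{lem:graph}(iii), $\nu^\star=1/2$. Under \eqref{eq:gain}, resilient
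consensus is thus reached for all bounded delays with variation rate below $1/2$.

At rate $1/2$, the following attack succeeds. Agents $1$ and $2$ rest at position
$0$, and agent $3$ rests at position $1$. Agents $4$ and $5$ are malicious. Their
positions and the delays have period four, and all edges not listed have no delay.
\begin{center}
\begin{tabular}{l|cccc}
$k \bmod 4$ & 0&1&2&3\\\hline
position of agents $4,5$ & 1&1&1&0\\\hline
delay from $4,5$ to $3$ & 0&0&0&1\\
value received & 1&1&1&1\\\hline
delay from $4$ to $1,2$ & 1&0&0&0\\
value received & 0&1&1&0\\\hline
delay from $5$ to $1,2$ & 2&2&3&2\\
value received & 1&0&0&1
\end{tabular}
\end{center}
Each listed delay has total variation two per period. At every step, each normal
agent receives exactly two values that differ from its own and discards both. No
normal agent ever moves.

\emph{The network of \cite{DI}.} The simulations in \cite{DI} use a $(2,2)$-robust
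graph on five nodes with $f=1$ and $T=0.3$. Condition \eqref{eq:oldgain} allows
roughly $3.49\leq\alpha\leq6.51$, whereas \eqref{eq:gain} lowers the left end to
$1.85$. Consensus fails there when each agent updates once every twelve steps. The
delays then run through $0,1,\ldots,11$, which is a variation rate of $22/12$. By
Proposition~\ref{prop:round}(i), the same graph tolerates all bounded delays with
variation rate below one. To withstand unrestricted variation, \cite{DI} passes to
the complete graph on five nodes. By Corollary~\ref{cor:complete}, the complete
graph on four nodes is enough, while the one on three nodes is not.

\section{Conclusion}\label{sec:conclusion}

For fixed graphs, $f\geq1$, and gains satisfying \eqref{eq:gain}, we have
determined exactly when the asynchronous DP-MSR algorithm withstands malicious
agents under all bounded delays of a given variation rate. The condition is a
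linear relaxation of graph robustness, and it becomes strict robustness once the
rate reaches one. For unrestricted variation, it is exact for each positive delay
bound, and the range of gains cannot be enlarged uniformly over graphs, weights,
and delay bounds. For $\nu<1$, our attack uses a delay bound that depends on the
denominators of a split. The exact condition when both the rate and a small delay
bound are prescribed remains open.

\end{document}
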